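# Filtering without Training Pairs: A Threshold at Dimension Four

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kernel filters for state-space models with known dynamics learn the observation model from pairs of states and observations. This paper asks whether the dynamics can replace these pairs, whatever the sensor is. We answer the question for the isotropic Gaussian autoregression in $\mathbb R^d$. If $d\le 3$, the law of the observation sequence determines every almost everywhere continuous observation model up to an orthogonal transformation of the state. No injectivity, differentiability or noise structure is required. For every $d\ge4$ this is false, even for a quartic polynomial observed in Gaussian noise. A second sharp result holds in all dimensions: a sensor that loses one dimension of the state is identifiable, while a sensor that loses two need not be. In the identifiable cases we give a consistent estimator based on kernel means of unlabelled observations.

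## 1 Introduction

A state-space model (SSM) consists of a transition model for hidden states $x_t$ and an observation model that generates $z_t$ from $x_t$. Kanagawa et al. (2013) call an SSM *part-nonparametric* when the first is known and the second is unrestricted. Their kernel Monte Carlo filter learns the observation model from pairs $(X_i,Z_i)$. They regard such pairs as unavoidable, while noting that states are expensive to measure.

Unlabelled observations are cheap, and their temporal dependence carries information about the sensor. It is therefore natural to ask whether known dynamics can calibrate *every* sensor.

**Unlabelled Part-Nonparametric SSMs.** We study the transition model

$$x_1\sim\mathcal N(0,I_d),\qquad x_t=\rho x_{t-1}+\sqrt{1-\rho^2}\,v_t,\qquad v_t\overset{iid}{\sim}\mathcal N(0,I_d),\tag{1}$$

where $0<|\rho|<1$ is known. Up to scale, this is the stationary $d$-dimensional version of the dynamics in SSM1 and SSM2 of Kanagawa et al. (2013), without control inputs. Orthogonal transformations preserve (1), so unlabelled data cannot fix the coordinate frame. The question is whether anything else is lost.

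**Contributions.** First, we show that nothing else is lost when $d\le3$. The sensor may be noisy, many-to-one and discontinuous, and it may output a single bit. In higher dimensions the same holds if, in some open region, the sensor loses at most one dimension of the state.

Second, we show that both bounds are sharp. In $\mathbb R^4$ we construct two smooth sensors whose outputs have the same law, but whose posteriors have different shapes.

Section 2 gives the definitions. The main results are stated in Section 3 and applied to estimation in Section 4. Sections 5 and 6 contain related work and examples. The proofs are in the appendices.

## 2 Observation Models

Let $\mathcal Z$ be a Polish space. An *observation model* is a Markov kernel $g(dz|x)$ from $\mathbb R^d$ to $\mathcal Z$. Given the states, the observations are independent with $z_t\sim g(\cdot|x_t)$.

**Regularity.** We call $g$ *almost continuous* if $x\mapsto g(\cdot|x)$ is weakly continuous at Lebesgue-almost every point. This allows quantization, saturation and occlusion.

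**Identifiability.** Two models $g_1,g_2$ are *indistinguishable* if they give the same law of $(z_t)_{t\ge1}$. They are *congruent* if, for some $R\in O(d)$,

$$g_2(\cdot|Rx)=g_1(\cdot|x)\quad\text{for almost every }x.$$

Congruent models are indistinguishable, and their filtering distributions differ only by the map $R$. We call $g$ *identifiable* if every observation model indistinguishable from $g$ is congruent to $g$. The competing model is only required to be measurable.

## 3 Identification from the Dynamics

Theorems 1 and 2 are proved together in Appendix A.

**Theorem 1.** *If $d\le3$, every almost continuous observation model is identifiable.*

**Theorem 2.** *Let $d$ be arbitrary and let $g$ be almost continuous. Suppose that, within some nonempty open set, every level set of $x\mapsto g(\cdot|x)$ has Hausdorff dimension less than two. Then $g$ is identifiable.*

The level set condition holds, for example, if $d-1$ functions of the form $x\mapsto\int\varphi(z)g(dz|x)$ are $C^1$ near a single point and have independent gradients there.

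The next result shows that neither theorem can be improved by one dimension (the proof is in Appendix B). For $x\in\mathbb R^d$ with $d\ge4$, let $a$ be the first coordinate and $r$ the Euclidean norm of the next three. Put

$$\Phi(x)=\operatorname{Re}(a+ir)^4=a^4-6a^2r^2+r^4 .$$

**Theorem 3.** *Let $d\ge4$ and $w_t\overset{iid}{\sim}\mathcal N(0,1)$. The observation models*

$$z_t=\Phi(x_t)+w_t\qquad\text{and}\qquad z_t=-\Phi(x_t)+w_t\tag{2}$$

*are indistinguishable but not congruent. This remains true if both sensors also report $a^2+r^2$ and the last $d-4$ coordinates exactly. In that case all their level sets have dimension at most two.*

**Origin of the Threshold.** We show that two indistinguishable models induce a partition of each state space into equidistant sets, along which the sensor is constant. In low dimensions, the components of generic sets are orbits of rigid motions. After passing to the orbit space, a radial variable in $\mathbb R^b$ contributes the potential $(b-1)(b-3)/(4r^2)$ to the generator of the dynamics.

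For $b=3$ this potential vanishes, so a three-dimensional radius behaves locally like a Cartesian coordinate. A fourth dimension supplies another coordinate with which it can be mixed. The models (2) are related by a rotation through $\pi/4$ in the $(a,r)$ plane, which no orthogonal map of $\mathbb R^4$ induces.

## 4 Filtering without State Labels

Assume that $\mathcal Z$ is compact; any Polish space can be embedded in a compact metric space. Let $k_{\mathcal Z}\le1$ be a continuous kernel whose RKHS $\mathcal H_{\mathcal Z}$ is dense in $C(\mathcal Z)$.

**Estimator.** For a candidate model $g'$, define the kernel mean of a window of length $\ell$ by

$$m_\ell(g')=\mathbb E_{g'}[k_{\mathcal Z}(\cdot,z_1)\otimes\cdots\otimes k_{\mathcal Z}(\cdot,z_\ell)].$$

Given one unlabelled sequence of length $n$, let $\hat m_\ell$ be the corresponding average over its $n-\ell+1$ windows. Let $\hat g_n$ minimize

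$$D_n(g')=\sum_{\ell=1}^n2^{-\ell}\|m_\ell(g')-\hat m_\ell\|$$

to within $1/n$ over all observation models. No penalty or sieve is needed, because Theorems 1 and 2 allow arbitrary measurable competitors.

**Proposition 1.** *Suppose that the true model $g$ is identifiable. Almost surely there are $R_n\in O(d)$ such that, for every $t$, the law of $(x_{1:t},z_{1:t})$ under the model $x\mapsto\hat g_n(\cdot|R_nx)$ converges weakly to its law under $g$.*

The proof is in Appendix C.

**Posterior Kernel Means.** Let $k_{\mathcal X}$ be a bounded continuous kernel. Proposition 1 implies convergence in RKHS norm of

$$\mathbb E[k_{\mathcal X}(\cdot,x_t)\mid z_1\in B_1,\dots,z_t\in B_t]$$

whenever the conditioning event has positive probability and its boundary has probability zero. For finite $\mathcal Z$, these include the exact posterior kernel means that the kernel Monte Carlo filter estimates from labelled data.

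## 5 Related Work

The closest work on learning sensors without labels is that of Dumont and Le Corff (2017) and An et al. (2022). The former identify an observation function up to isometry on a compact state space, assuming additive Gaussian noise and that the true function is a $C^1$ embedding. The latter allow non-invertible functions of a known scalar diffusion. They describe the function spaces identified by certain moment losses, and discuss stationarity and symmetry as obstacles.

Results that also learn the dynamics assume, for example, finitely many states with distinct emissions (Alexandrovich et al., 2016), injective integral operators (Hu and Shum, 2012), or a translation structure (Gassiat et al., 2020). We fix the dynamics and remove such conditions on the sensor.

With noiseless observations, the problem is a form of scenery reconstruction (Benjamini and Kesten, 1996). Gross (2020) reconstructs a class of sceneries on tori, using Brownian motion with rationally independent drift coordinates in general dimension, and symmetric processes in dimension one. The dynamics (1) have no preferred direction. We know of no earlier dimension threshold of the kind in Theorems 1 and 3.

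Several ideas in the proofs are borrowed. Lemma A1 is the uniqueness argument of the Gelfand–Naimark–Segal construction. Lemma A2 is a version for signed functions of Varadhan's (1967) formula, and it recovers distances in the spirit of the boundary control method (Belishev and Kurylev, 1992). Lemma A3 is an Egorov-type limit. Equidistant partitions are studied by Kapovitch and Lytchak (2022), and the curve case of Lemma A5 is related to the homogeneity theorem of Gromoll and Grove (1985). Appendix B uses the classical reflection formula for a three-dimensional radius. It is akin to Dirichlet–Neumann transplantation (Levitin et al., 2006), and its one-time marginal reflects the uniformity of eigenvalues of high powers in $SU(2)$ (Rains, 1997).

## 6 Examples

**One-Bit Sensors.** Let $\Omega\subset\mathbb R^3$ be a Borel set with boundary of measure zero, and let $z_t=1\{x_t\in\Omega\}$. By Theorem 1, the law of this bit stream determines $\Omega$ up to a null set and an orthogonal map. It also excludes every truly random sensor as an explanation of the data.

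**Two Posteriors.** Take $d=4$ and write $a+ir=|x|e^{i\theta}$. The angle is independent of $|x|$ and has density proportional to $\sin^2\theta$ on $(0,\pi)$. Since $\cos2\theta$ integrates to zero against functions of $\cos4\theta$,

$$\mathbb E\big[a^2-r^2/3\;\big|\;|x|,\Phi\big]=-\Phi/(3|x|^2).$$

Hence the covariance matrices of $x_1$ given $z_1$ in the two models (2) are

$$\alpha(z_1)I\pm\beta(z_1)\operatorname{diag}(3,-1,-1,-1).$$

Here $\alpha=\frac14\mathbb E[|x|^2\mid z_1]$ and $\beta=-\frac1{12}\mathbb E[\Phi/|x|^2\mid z_1]$ are computed in the first model. The function $\beta$ is not zero, because $\mathbb E[z_1\Phi/|x|^2]>0$. When one posterior is elongated, the other is flattened, and no amount of unlabelled data can decide between them.

## 7 Conclusion

For the isotropic Gaussian autoregression, known dynamics determine every almost continuous sensor, up to the coordinate frame, exactly when the state has at most three dimensions. We have not addressed convergence rates or the efficient computation of $\hat g_n$. We also do not know whether Theorem 1 holds when the true model is merely measurable.

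## Appendix A. Proofs of Theorems 1 and 2.

Let $g_1$ be almost continuous and let $g_2$ be indistinguishable from it.

### A.1 An intertwining operator

Let $\psi$ be the square root of the standard Gaussian density. Multiplication by $\psi$ carries the transition operator of (1) to the operator $P=\rho^H$ on $L^2(\mathbb R^d,dx)$, where

$$H=-\Delta+|x|^2/4-d/2.$$

The spectrum of $H$ is $\{0,1,2,\dots\}$, and $H\psi=0$. The numbers $\rho^n$ are distinct and nonzero. Thus $P$ is injective, and every function of $H$ is a function of $P$.

For bounded continuous real $\varphi$, put $f_{i,\varphi}(x)=\int\varphi(z)g_i(dz|x)$. We identify functions with multiplication operators. Let $V_i$ be the smallest closed subspace that contains $\psi$ and is invariant under $P$ and all $f_{i,\varphi}$.

**Lemma A1.** *There is a partial isometry $U$ with initial space $V_1$ and range $V_2$ such that $U\psi=U^*\psi=\psi$, $UP=PU$ and $Uf_{1,\varphi}=f_{2,\varphi}U$.*

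*Proof.* For exponents $n_j\ge1$, the number

$$\langle\psi,f_{i,\varphi_1}P^{n_1}f_{i,\varphi_2}\cdots P^{n_{\ell-1}}f_{i,\varphi_\ell}\psi\rangle$$

is a joint moment of the observations, so it does not depend on $i$. The contractions $I-(I-P^2)^N$ are polynomials in $P$ without constant term, and they converge strongly to $I$. Hence zero exponents are also allowed.

It follows that $\langle\psi,W_1\psi\rangle=\langle\psi,W_2\psi\rangle$ whenever $W_i$ is the same noncommutative polynomial in $P$ and the $f_{i,\varphi}$. Applying this to $W^*W$ shows that $W_1\psi\mapsto W_2\psi$ extends to a unitary map $V_1\to V_2$. The generators are self-adjoint, so its extension by zero still intertwines them. ∎

Let $M=M_1\sqcup M_2$ consist of two copies of $\mathbb R^d$. Distances, derivatives and $H$ are always taken within a copy. On $L^2(M)$ define

$$T(w_1,w_2)=(U^*w_2,Uw_1).$$

This operator is self-adjoint, fixes $(\psi,\psi)$, and commutes with all bounded functions of $H$.

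The measurable sets whose indicators commute with $T$ form a $\sigma$-algebra $\mathcal S$. Call a function *shared* if it is $\mathcal S$-measurable. By the spectral theorem, a bounded real function is shared exactly when it commutes with $T$. In particular, $f_\varphi=(f_{1,\varphi},f_{2,\varphi})$ is shared. Since $T(1_\Omega\psi)=1_\Omega\psi$ for $\Omega\in\mathcal S$,

$$\Omega\in\mathcal S\text{ is null in }M_1\iff\Omega\text{ is null in }M_2.\tag{A1}$$

**Lemma A2.** *If $\Omega\in\mathcal S$ is not null, the distance $r_\Omega$ to its set of density points is shared.*

*Proof.* We claim that, for $w\in L^2$ and $\tau>0$,

$$w=0\text{ a.e. on }\{r_\Omega<\tau\}\iff\limsup_{s\downarrow0}4s\log\|1_\Omega e^{-sH}w\|\le-\tau^2.\tag{A2}$$

The right-hand condition is preserved by $T$. Since $T$ is self-adjoint, (A2) gives $\{r_\Omega\ge\tau\}\in\mathcal S$, as required.

It suffices to prove (A2) in one copy and for real $w$. The forward implication follows from Young's inequality and the kernel bound

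$$0\le e^{-sH}(x,y)\le e^{sd/2}(4\pi s)^{-d/2}e^{-|x-y|^2/(4s)}.$$

For the converse, put $\lambda=\frac14\coth s$, so that $4s\lambda\to1$. Mehler's formula reads

$$e^{-sH}w(x)=\frac{e^{sd/2-|x|^2\tanh(s)/4}}{(4\pi\sinh s)^{d/2}}\,G_\lambda\Big(\frac{x}{\cosh s}\Big),\qquad G_\lambda(\zeta)=\int e^{-\lambda\sum_j(y_j-\zeta_j)^2}w(y)\,dy.$$

The function $G_\lambda$ is entire, and $|G_\lambda(\zeta)|\le Ce^{\lambda|\operatorname{Im}\zeta|^2}$ for $\lambda\ge1$.

Fix a density point $x_0$ and $\varepsilon>0$. Choose $\delta\le1/2$ such that $\delta^\varepsilon\le e^{-1-\tau^2}$ and $\Omega$ fills at least three quarters of $B=B(x_0,\delta)$. Let $Q$ be the Taylor polynomial of $G_\lambda$ at $x_0$ of degree $N=\lfloor\varepsilon\lambda\rfloor$. Cauchy's estimates on complex lines give

$$\sup_B|G_\lambda-Q|\le2Ce^\lambda\delta^{N+1}\le2Ce^{-\lambda\tau^2}.$$

By the hypothesis and Chebyshev's inequality, $|Q|\le e^{-\lambda(\tau^2-o(1))}$ on a set $S\subset B\cap(\Omega/\cosh s)$ with $|S|\ge|B|/2$. The Remez inequality of Brudnyi and Ganzburg (1973) states that

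$$\sup_B|Q|\le(4d|B|/|S|)^N\sup_S|Q|.$$

By Markov's polynomial inequality, any fixed derivative of $Q$ at $x_0$ obeys the same bound up to a factor polynomial in $N$. Therefore, for every multi-index $\alpha$,

$$\limsup_{\lambda\to\infty}\lambda^{-1}\log|\partial^\alpha G_\lambda(x_0)|\le\varepsilon\log(8d)-\tau^2.$$

Let $\varepsilon\to0$, and take linear combinations of derivatives with coefficients polynomial in $1/\lambda$. For every polynomial $p$ and every $0<\sigma<\tau$ we obtain

$$\int e^{-\lambda|y-x_0|^2}p(y)w(y)\,dy=O(e^{-\lambda\sigma^2}).$$

Consequently the entire function

$$\lambda\mapsto\int_{B(x_0,\sigma)}e^{\lambda(\sigma^2-|y-x_0|^2)}p(y)w(y)\,dy$$

is bounded on the positive real axis. It has exponential type and is bounded on the closed left half-plane. By the Phragmén–Lindelöf principle and Liouville's theorem it is constant, and $\lambda\to-\infty$ shows that it is zero. Taking $\lambda=0$ and varying $p$ gives $w=0$ on $B(x_0,\sigma)$. This proves (A2). ∎

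**Lemma A3.** *If $f$ is continuous, $\phi$ is $C^1$, and both are real and shared, then $x\mapsto f(x+\nabla\phi(x))$ is shared.*

*Proof.* We may assume that $f$ is bounded. The unitary operator $W_s=e^{-isH}e^{i\phi/(2s)}$ commutes with $T$. From $e^{isH}xe^{-isH}=x\cos s-2i(\sin s)\nabla$ we obtain

$$W_s^*e^{i\xi\cdot x}W_sw(x)=e^{i\xi\cdot x\cos s+i|\xi|^2\sin s\cos s}\,e^{i[\phi(x+2\xi\sin s)-\phi(x)]/(2s)}\,w(x+2\xi\sin s).$$

As $s\to0$, this converges in $L^2$ to $e^{i\xi\cdot(x+\nabla\phi)}w$. By Lévy's continuity theorem, in each copy the measure $|W_sw|^2dx$ converges weakly to the image of $|w|^2dx$ under $x\mapsto x+\nabla\phi(x)$. By polarization, $W_s^*fW_s$ converges to $f(x+\nabla\phi)$ in the weak operator topology. The limit commutes with $T$. ∎

### A.2 Leaves

Write $x\sim y$ if all continuous shared functions agree at $x,y\in M$. Call the equivalence classes *leaves*. They are closed, and by the Lindelöf property countably many continuous shared functions $f_j$ define them. Every continuous function that is constant on leaves is shared, by the Stone–Weierstrass theorem on compact sets.

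For rational $c$, let $r_c=r_{\{f_\varphi>c\}}$, or $r_c=1$ if that set is null. The function $\sup\{c:r_c(x)=0\}$ is shared and constant on leaves. It equals $f_\varphi$ at every continuity point of $f_\varphi$, hence almost everywhere in $M_1$. By (A1), it also equals $f_\varphi$ almost everywhere in $M_2$. Countably many $\varphi$ determine a probability measure on $\mathcal Z$. Thus it suffices to find an orthogonal map $R:M_1\to M_2$ with

$$Rx\sim x\quad\text{for all }x\in M_1.\tag{A3}$$

The leaves are equidistant in the following sense:

$$\text{if }x\sim y\text{ and }x'\text{ is in the copy of }x,\text{ then some }y'\sim x'\text{ has }|y-y'|\le|x-x'|.\tag{A4}$$

Indeed, let $\Omega_\varepsilon=\{\sum_j2^{-j}\min(1,|f_j-f_j(x')|)<\varepsilon\}$. This is a nonempty open set in $\mathcal S$. Lemma A2 gives $\operatorname{dist}(y,\Omega_\varepsilon)=\operatorname{dist}(x,\Omega_\varepsilon)\le|x-x'|$. Letting $\varepsilon\to0$ yields $y'$ by compactness.

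Let $\mathcal A$ be the space of real shared $C^1$ functions with Lipschitz gradient. This space separates leaves. To see this, take $f=\min(1,\operatorname{dist}(\cdot,L))$ for a leaf $L$, and set

$$f_\varepsilon(x)=\sup_y\inf_{y'}\big[f(y')+|y'-y|^2/(2\varepsilon)-|y-x|^2/\varepsilon\big].$$

By (A4), $f$ and $f_\varepsilon$ are constant on leaves. Since $f$ is bounded and uniformly continuous, $f_\varepsilon$ has Lipschitz gradient and converges uniformly to $f$ (Lasry and Lions, 1986).

Lemma A3 gives

$$x\sim y,\ \phi\in\mathcal A\quad\Longrightarrow\quad x+\nabla\phi(x)\sim y+\nabla\phi(y).\tag{A5}$$

Replacing $\phi$ by $s\phi$ and differentiating shows that $\nabla f\cdot\nabla\phi$ is constant on leaves for $f,\phi\in\mathcal A$. Hence so is the *rank* $\dim\{\nabla f(x):f\in\mathcal A\}$.

Call a point *regular* if the rank is constant near it. The rank is lower semicontinuous and bounded, so regular points form a dense open set. By (A4), this set is a union of leaves.

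Given a regular leaf of rank $m$, choose $F=(F_1,\dots,F_m)\in\mathcal A^m$ whose gradients $\nu_j=\nabla F_j$ are orthonormal at one of its points. They are then orthonormal on the whole leaf. Define

$$h_\eta(x)=x+\sum_{j=1}^m\eta_j\nu_j(x),\qquad\eta\in\mathbb R^m.$$

By (A5), each $h_\eta$ maps the leaf into a single leaf.

**Lemma A4.** *A regular leaf of rank $m$ is a closed $C^{1,1}$ submanifold of codimension $m$ with normal frame $(\nu_j)$. For each connected component $L$, the map $(x,\eta)\mapsto h_\eta(x)$ sends $L\times\mathbb R^m$ onto the copy containing $L$. All regular points of $M$ have the same rank, and the regular set belongs to $\mathcal S$.*

*Proof.* Near any point of the leaf, the gradient of each $f\in\mathcal A$ lies in the span of the $\nabla F_j$. So $f$ is constant on connected local level sets of $F$. Since $\mathcal A$ separates leaves, these level sets are the local leaves. Surjectivity follows by taking a nearest point of $L$.

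Fix $x\in L$. Every point of the copy is now equivalent to some $h_\eta(x)$. Hence the range on this copy of any element of $\mathcal A^{m+1}$ is a locally Lipschitz image of $\mathbb R^m$, and has no interior. Thus $m$ is the maximal rank in the copy.

Each set $\{\text{rank}\ge j\}$ is a countable union of sets on which a shared Gram determinant is positive. It is therefore open and in $\mathcal S$. By (A1), the two copies have the same maximal rank. The regular set is exactly the set where that rank is attained. ∎

Under the hypothesis of Theorem 2 we have $d-m\le1$. Indeed, the given open set contains regular points. By Fubini's theorem in a chart for $F$, almost every point of some local leaf in that set is a continuity point of $g_1$. The model $g_1$ takes the same value at these points, so it has a level set of dimension at least $d-m$.

If $m=0$, each copy lies in one leaf, and (A1) shows that $M$ is a single leaf. Then (A3) is trivial. For both theorems it remains to consider $m\ge1$ with

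$$d-m\le1\qquad\text{or}\qquad(d,m)=(3,1).$$

### A.3 The shape of a regular leaf

If $d-m=1$, parametrize a component $L$ by arclength, with unit tangent $e$. Define the vector $\kappa$ and the skew matrix $\omega$ almost everywhere by

$$e'=\sum_j\kappa_j\nu_j,\qquad\nu_i'=-\kappa_ie+\sum_j\omega_{ij}\nu_j.\tag{A6}$$

**Lemma A5.** *Let $L$ be a component of a regular leaf.*

*(i) If $d-m=1$, then $\kappa$ and $\omega$ are constant on $L$. Two components of the same leaf have the same $\omega$ up to sign. If $\omega\ne0$, they also have the same $\kappa$.*

*(ii) If $(d,m)=(3,1)$, then $L$ is a plane, a sphere or a circular cylinder.*

*Proof.* Let $L^*\subset L$ be the set of full measure where all $\nu_j|_L$ are differentiable. For $x\in L^*$, let $J_x(\eta)$ be the determinant of $dh_\eta(x)|_{T_xL}$ followed by projection onto $T_xL$. This is a polynomial with $J_x(0)=1$. It is also the Jacobian of $(x,\eta)\mapsto h_\eta(x)$.

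Fix $x_0\in L^*$. Call $\eta$ *good* if $J_{x_0}(\eta)\ne0$ and $h_\eta(L)$ lies in a regular leaf $\tilde L$. The good set is open. It is also dense: by Brouwer's theorem, a continuous map with an invertible derivative at a point sends neighbourhoods of that point onto neighbourhoods of its image, and regular points are dense.

Let $\eta$ be good, and let $\tilde\nu_j=\nabla\tilde F_j$ be a frame of $\tilde L$ as above. By (A5), the matrix

$$C_{ij}=\nu_i(x)\cdot\tilde\nu_j(h_\eta(x))=\partial_{\eta_i}\tilde F_j(h_\eta(x))$$

is the same for all $x$ in the leaf containing $L$.

The vector $n(x)=\sum_i\eta_i\nu_i(x)$ is normal to $L$ and has constant length. So $n(x_0)$ is orthogonal to the range of $dh_\eta(x_0)$, which is the tangent space of $\tilde L$. The projection of $n(x)$ onto the normal space of $\tilde L$ has the constant coordinates $C^\top\eta$. Its length is $|\eta|$ at $x_0$, hence everywhere. Therefore $n(x)$ is always normal to $\tilde L$, and

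$$x=h_\eta(x)-\sum_j(C^\top\eta)_j\,\tilde\nu_j(h_\eta(x)).$$

Thus $h_\eta|_L$ has a Lipschitz left inverse.

Orient both leaves by their normal frames. An injective continuous map from the connected manifold $L$ to $\tilde L$ has constant local degree. So the Jacobian of $h_\eta:L\to\tilde L$ is nonzero and has constant sign on $L^*$. Complementary diagonal blocks of a matrix in $SO(d)$ have equal determinants, whence

$$J_x(\eta)=\det C\cdot\operatorname{Jac}h_\eta(x).\tag{A7}$$

We conclude that *for a dense set of $\eta$, the sign of $J_x(\eta)$ is independent of $x\in L^*$.*

(i) Here $J_x(\eta)=1-\kappa(x)\cdot\eta$, so this conclusion forces $\kappa$ to be constant. Let $\tilde e$ be the oriented unit tangent of $\tilde L$ at $h_\eta(x)$. By (A6) and (A7),

$$(1-\kappa\cdot\eta)e+\sum_j(\omega^\top\eta)_j\nu_j=\frac{1-\kappa\cdot\eta}{\det C}\,\tilde e .$$

The continuous functions $\tilde e\cdot\nu_i$ satisfy $(\tilde e\cdot\nu_i)(\tilde e\cdot\nu_j)=(I-CC^\top)_{ij}$, so they are constant on $L$. Hence $\omega$ is constant, and

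$$\frac{(\omega^\top\eta)(\omega^\top\eta)^\top}{(1-\kappa\cdot\eta)^2}=\frac{I-CC^\top}{(\det C)^2}.$$

For two components of the leaf, the left sides thus agree on a dense set, and hence as rational functions of $\eta$. The quadratic Taylor terms determine $\omega$ up to sign. If $\omega\neq0$, the cubic terms determine $\kappa$.

(ii) Here $J_x(\eta)=(1-\eta\kappa_1(x))(1-\eta\kappa_2(x))$, where $\kappa_1,\kappa_2$ are the principal curvatures. The points where this polynomial changes sign do not depend on $x$. So either $\kappa_1=\kappa_2$ almost everywhere, or the curvatures are two distinct constants.

In the first case, write $L$ locally as a graph over $(y_1,y_2)$. The corresponding components of its Lipschitz unit normal satisfy $\partial_j\nu^{(i)}=-\kappa_1\delta_{ij}$. Thus $\kappa_1$ is a function of $y_1$ alone and also of $y_2$ alone. It is therefore constant, and $L$ is a plane or a sphere.

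In the second case, $L$ is a $C^{1,1}$ surface of constant mean curvature, hence smooth by elliptic regularity. A complete connected surface in $\mathbb R^3$ with distinct constant principal curvatures is a circular cylinder. ∎

In both cases a connected group $G$ of rigid motions acts transitively on $L$ and carries its normal frame along. In case (i), this is because (A6) has constant coefficients. By (A5) and the surjectivity in Lemma A4, $G$ preserves every leaf within that copy.

We next locate the origin. The operator $e^{i\pi H}$ is the reflection $w(x)\mapsto w(-x)$, so $\mathcal A$ is invariant under this reflection. If a generator $Bx+p$ of $G$ annihilates $\mathcal A$, then so does $Bx-p$, and hence so does the constant field $p$. Thus $L$ and its frame are invariant under translation along $p$.

It follows that a sphere in (ii) is centred at the origin, and that the axis of a cylinder passes through the origin. In (i), either $L$ is a line with constant frame, or $G\subset SO(d)$. In the latter case $L$ is compact and its frame is periodic, so $G$ is a circle group. If also $\omega=0$, its generator has rank two by (A6).

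Including the case $m=d$, only two possibilities remain.

**Flat case.** There are orthogonal linear coordinates $(x',x'',x''')\in\mathbb R^a\times\mathbb R^b\times\mathbb R^{d-a-b}$, with $b\in\{0,2,3\}$, such that the leaf of $x$ depends only on

$$\pi(x)=(x',|x''|)\in\mathbb R^m .$$

The last entry is omitted if $b=0$. The component $L$ is a fibre of $\pi$, with $|x''|>0$ if $b>0$. The value $b=3$ occurs only when $m=1$.

**Twisted case.** We have $d-m=1$ and $\omega\ne0$, and $G\subset SO(d)$ is a circle group.

### A.4 Construction of the orthogonal map

Let $\Omega$ be the regular set. Since $\Omega\in\mathcal S$, we have $1_\Omega U1_\Omega\psi=1_\Omega\psi\ne0$. So the distribution kernel of $U$ has a support point $(y_1,y_2)$ with both $y_i\in M_i$ regular. This means that

$$1_{N_2}U1_{N_1}\ne0\quad\text{for all neighbourhoods }N_i\text{ of }y_i.\tag{A8}$$

A continuous shared function separating $y_1$ from $y_2$ would contradict (A8). Hence $y_1\sim y_2$. Let $L_i$ be the component of this leaf through $y_i$, and use the same $F$ for both. By Lemma A5, both components are flat or both are twisted.

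**Flat case.** Attach the index $i$ to the objects of $M_i$. Identify the affine normal space at $y_i$ isometrically with $\mathbb R^m$, in the way that agrees with $\pi_i$ near $y_i$. By (A5), the map $R:h_\eta(y_1)\mapsto h_\eta(y_2)$ is an affine isometry of $\mathbb R^m$ with $Ru\sim u$ for all $u$.

The functions $f_{i,\varphi}$ are almost everywhere functions of $\pi_i$, and $P$ preserves the space of functions $\psi\cdot(f\circ\pi_i)$. So this space contains $V_i$. Let $p_i$ be the density of $\pi_i(x)$ for standard Gaussian $x$. The map $\psi\cdot(f\circ\pi_i)\mapsto\sqrt{p_i}\,f$ identifies the space with $L^2(D_i,du)$, where $D_i$ is $\mathbb R^m$ or an open half-space. On test functions in $D_i$, the operator $H$ becomes $-\Delta+q_i$, where

$$q_i(u)=\frac{\Delta\sqrt{p_i}}{\sqrt{p_i}}=\frac{|u|^2}4-\frac{a_i+b_i}2-\frac{1\{b_i=2\}}{4u_m^2}.\tag{A9}$$

We regard $U$ as an operator from $L^2(D_1)$ to $L^2(D_2)$.

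Choose a ball $O\subset D_1$ about $\pi_1(y_1)$ such that $RO\subset D_2$ and $F$ is injective on $O$. Define $Sw=((Uw)\circ R)|_O$ for $w\in L^2(O)$. By (A8), $S\ne0$. Since $F$ is shared and $Ru\sim u$, the operator $S$ commutes with all bounded functions of $F$, hence with $L^\infty(O)$. It is therefore multiplication by a nonzero $\theta\in L^\infty(O)$.

Since $U$ commutes with $H$, every test function $w$ on $O$ satisfies, in the sense of distributions,

$$\big(-\Delta\theta+(q_2\circ R-q_1)\theta\big)w-2\nabla\theta\cdot\nabla w=0.\tag{A10}$$

Take $w$ locally equal to $1$, and then to each coordinate. This shows that $\theta$ is a nonzero constant and that $q_2\circ R=q_1$ on $O$.

The last identity then holds between rational functions. Letting $u\to\infty$ in generic directions in (A9) shows that $R$ is linear and that $a_1+b_1=a_2+b_2$. Now $a_i+b_i-m$ equals $0,1,2$ for $b_i=0,2,3$, respectively. Hence $b_1=b_2=:b$ and $a_1=a_2=:a$.

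If $b=0$, put $R_0=R$. If $b=2$, the poles in (A9) give $(Ru)_m=\pm u_m$. If $b=3$, the same holds because $m=1$. So for $b>0$ we have $R=R_0\oplus(\pm1)$ with $R_0\in O(a)$. In the adapted coordinates of the two copies, the orthogonal map

$$(x',x'',x''')\mapsto(R_0x',x'',x''')$$

satisfies (A3).

**Twisted case.** Reversing the direction of $L_2$ changes the sign of $\omega$ and preserves $\kappa$. By Lemma A5, we may therefore assume that the two curves have identical equations (A6). Let $R:M_1\to M_2$ be the affine isometry that takes $y_1$ and its frame to $y_2$ and its frame. It carries $L_1$ to $L_2$ together with their frames. By (A5) and Lemma A4, $Rx\sim x$ for all $x$. It remains to show that $R$ is linear.

The circle groups satisfy $G_2=RG_1R^{-1}$. Since $G_i\subset SO(d)$ preserves leaves, $V_i$ consists of $G_i$-invariant functions. Take a thin tube

$$O=\{h_\eta(x):x\in L_1,\ |\eta|<\varepsilon\}.$$

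On it, $\eta$ gives smooth coordinates for the $G_1$-orbits, and $F$ is an injective function of $\eta$. As before, $Sw=((Uw)\circ R)|_O$ acts on invariant functions as multiplication by a nonzero bounded function $\theta(\eta)$.

Equation (A10) now holds for invariant test functions, with $q_1=q_2=|x|^2/4$. Taking $w$ equal to $1$ or $\eta_j$ near a given orbit shows that $\theta$ is constant and that $|Rx|=|x|$ on $O$. Hence $R0=0$. This proves (A3), and with it Theorems 1 and 2. ∎

## Appendix B. Proof of Theorem 3.

Let $p_0$ be the standard normal density and $p(\cdot,\cdot)$ the transition density of (1) for $d=1$. The radius $r_t$ is a Markov chain independent of $(a_t)$. Its initial density is $2r^2p_0(r)$. Integrating a three-dimensional Gaussian density over a sphere gives its transition density

$$\frac{r'}{\rho r}\big[p(r,r')-p(r,-r')\big].$$

Thus $(r_1,\dots,r_n)$ has density

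$$2\rho^{1-n}r_1r_n\,p_0(r_1)\prod_{t<n}\big[p(r_t,r_{t+1})-p(r_t,-r_{t+1})\big].\tag{B1}$$

Put $\zeta_t=a_t+ir_t$, and let $c_t=a_t+ib_t$ be the chain (1) in the plane. Let $K[\zeta]$ be any bounded Borel function of $(|\zeta_t|,\operatorname{Re}\zeta_t^4)_{t\le n}$. Then $K[c]$ does not depend on the signs of the $b_t$. Summing over these signs and comparing with (B1) gives

$$\mathbb E\,K[\zeta]=\rho^{1-n}\,\mathbb E\big[b_1b_nK[c]\big].$$

Multiplying the whole path $c$ by $i$ preserves its law and $K[c]$, and replaces $b_1b_n$ by $a_1a_n$. Averaging the two expressions yields

$$\mathbb E\,K[\zeta]=\tfrac12\rho^{1-n}\,\mathbb E\big[\operatorname{Re}(c_1\bar c_n)K[c]\big].$$

Now multiply the path by $e^{i\pi/4}$. This preserves its law, the weight $\operatorname{Re}(c_1\bar c_n)$ and every $|c_t|$, and it changes the sign of every $\operatorname{Re}c_t^4$. Hence $(|\zeta_t|,\Phi(x_t))_t$ and $(|\zeta_t|,-\Phi(x_t))_t$ have the same law. The noise and the last $d-4$ coordinates are independent of these processes. So the models are indistinguishable, with or without the additional outputs.

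If they were congruent, their conditional means would give $\Phi\circ R=-\Phi$ for some $R\in O(d)$, and hence $(\Delta\Phi)\circ R=-\Delta\Phi$. This is impossible, because the quadratic form

$$\Delta\Phi=8(r^2-3a^2)$$

has three positive eigenvalues and one negative eigenvalue.

Finally, $|\zeta|$ and $\operatorname{Re}\zeta^4$ determine $\zeta$ up to finitely many choices. With the additional outputs, each level set is therefore a finite union of two-dimensional spheres and points. ∎

## Appendix C. Proof of Proposition 1.

Let $\gamma=\mathcal N(0,I_d)$, and identify a model $g'$ with the measure $\gamma(dx)g'(dz|x)$. These measures form a compact metrizable space under weak convergence.

Suppose that $g_j\to g'$ in this space. For continuous $\varphi$, the uniformly bounded functions $\int\varphi(z)g_j(dz|\cdot)$ converge weak-$*$ in $L^\infty(\gamma)$. Their tensor products converge weak-$*$ in $L^\infty(\gamma^{\otimes t})$, because product functions span a dense subspace of $L^1(\gamma^{\otimes t})$. The law of $x_{1:t}$ is absolutely continuous with respect to $\gamma^{\otimes t}$. Hence $\mathbb E_{g_j}[f(x_{1:t})\prod_s\varphi_s(z_s)]$ converges to its value under $g'$, for all bounded continuous $f$ and $\varphi_s$. So the law of $(x_{1:t},z_{1:t})$ depends continuously on the model.

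The observation process is stationary and ergodic. By the ergodic theorem in Hilbert space and dominated convergence, $D_n(g)\to0$ almost surely. On this event, for every $\ell$,

$$\|m_\ell(\hat g_n)-m_\ell(g)\|\le2^\ell\big(2D_n(g)+1/n\big)\to0.$$

Every limit point of $(\hat g_n)$ thus agrees with $g$ on all moments $\mathbb E\prod_s\varphi_s(z_s)$ with $\varphi_s\in\mathcal H_{\mathcal Z}$. By density it is indistinguishable from $g$, and hence congruent to $g$. By compactness there are $R_n\in O(d)$ such that the models $x\mapsto\hat g_n(\cdot|R_nx)$ converge to $g$. The continuity shown above completes the proof. ∎
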